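# The Cost of Power Sampling: Near-Optimal Lookahead for Branching Models via Total Surprise

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sampling sharpens a language model $p$ by drawing whole sequences from $p^\alpha$. Its next-token law is a low-temperature law multiplied by a scaling factor that summarises all future completions, which suggests replacing Markov chain Monte Carlo (MCMC) by lookahead. We ask how many forward passes the task requires, and whether the replacement loses anything. We answer both questions for every *branching ensemble*: a random model, of known law, whose subtrees are independent given the states along their own prefixes. No mixing, coverage or moment condition is needed. Define the *surprise* of a prefix as the reciprocal of the conditional probability that its scaling factor would be at least as large as it is. Up to logarithmic factors and a constant factor in the error, the optimal expected number of forward passes equals the winsorised mean of the total surprise along a power-sampled sequence. A lookahead sampler that never revisits a committed decision attains this bound. It also matches every other sampler, including MCMC, with squared-logarithmic overhead and a constant factor in the error. Errors and costs are averaged over the ensemble, and the sampler uses the conditional laws of the scaling factors.

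## 1 Introduction

Sampling from the power distribution of a base language model can recover much of the reasoning performance of reinforcement-learning post-training (Karan & Du, 2025). The first such sampler used MCMC. Ji et al. (2026) showed that all dependence on the future is carried by one scalar per prefix, the scaling factor $\zeta$. They estimated it by short rollouts, reduced the ratio bias by a jackknife, and obtained a much faster autoregressive method.

The theory behind this speed-up is incomplete. The explicit constants in their bias bounds grow exponentially with the remaining length, and they point out that controlling a truncated lookahead requires assumptions on the model. Guarantees for backtracking and particle methods assume an accurate value estimate, and are at least quadratic in the sequence length $T$ even when it is accurate to a constant factor (Rohatgi et al., 2025; Golowich et al., 2026). These results do not identify the cost on a given family of models, or tell us whether lookahead can compete with the best sampler for that family.

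We settle both questions, up to logarithmic factors, in a Bayesian setting. The model is random with a known law, and evaluating one branch gives no information about another beyond what their revealed ancestors gave. Dependence along a sequence is unrestricted. We count forward passes and average over the model. In this setting, our contributions are:

1. We give a formula for the cost of power sampling. At each prefix of a power-sampled sequence, take the upper-tail probability of its scaling factor, and sum the reciprocals. The winsorised mean of this sum is the optimal cost, up to logarithmic factors and a constant factor in the error (Theorem 3.1).
2. We construct a lookahead sampler that competes with all others. If any sampler has error $\epsilon$ and cost $Q$, ours has error at most $48\epsilon$ and cost $Q$ times a squared logarithm (Theorem 3.2).
3. We deduce a necessary and sufficient condition for polynomial cost, and a cost nearly linear in $T$ when $\zeta$ can be estimated to a constant factor (Section 4).

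## 2 Power Distributions & Branching Ensembles

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, a length $T$ and an exponent $\alpha>1$. We suppress the prompt and pad shorter answers. Write $u\preceq v$ if $u$ is a prefix of $v$, and call $u$ *proper* if $|u|<T$. Define

$$
m(u)=\sum_{x\in\mathcal V^T:\,x\succeq u}p(x)^\alpha=p(u)^\alpha\zeta(u),\qquad Z=m(\varnothing),\qquad \pi(u)=\frac{m(u)}Z .
$$

Here $\pi$ is the power distribution, $\zeta$ is the scaling factor of Ji et al. (2026), and we call $m(u)$ the *mass* of $u$. With $L=\lceil\alpha T\log_2|\mathcal V|\rceil$, convexity gives

$$
|\mathcal V|^T2^{-L}\le Z\le1. \tag{1}
$$

**Branching ensembles.** Each prefix has a *state* $\sigma_u$ in a standard Borel space. It records $u$, $p(u)$ and the states of all ancestors of $u$. It may also contain side information, such as activations or verifier scores. A random model is a *branching ensemble* if

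$$
(\sigma_{ua})_{a\in\mathcal V}=\Phi(\sigma_u,\omega_u)\qquad\text{for every proper }u,
$$

where $\Phi$ is measurable, each $\omega_u$ is uniform on $[0,1]$, and $\sigma_\varnothing$ and the $\omega_u$ are independent. The states of siblings may be dependent, and $\Phi$ may use the entire history of a prefix.

**Samplers.** A sampler knows the law of the ensemble and sees $\sigma_\varnothing$. A *query* at a proper prefix reveals the states of its children. The root may always be queried, and any other prefix only after its parent. Thus a query is one cached forward pass. The sampler must query every proper prefix of its output, a requirement that adds at most $T$ queries.

Let $\hat\pi$ be the output law given the model. The sampler's *error* is $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)$ and its *cost* is its expected number of queries. Other computation is free. Let $Q^*(\epsilon)$ be the infimum of the cost over samplers with error at most $\epsilon$.

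**Forecasts.** Let $F_u$ be the conditional law of $m(u)$ given $\sigma_u$, and put $\bar F_u(z)=F_u([z,\infty))$. We call $F_u$ the *forecast* at $u$. Let $\mathcal O_u$ be generated by $\sigma_\varnothing$ and the $\omega_v$ with $v\not\succeq u$, so that it describes everything outside the subtree of $u$. The definitions give two facts.

* **(F1)** The state $\sigma_u$ and the outside mass $Z_{-u}=Z-m(u)$ are $\mathcal O_u$-measurable. Given $\mathcal O_u$, the mass $m(u)$ has law $F_u$.
* **(F2)** Whether a sampler queries $u$ is determined by its coins and $\mathcal O_u$. By induction on the queries, given the transcript of any query procedure, the $\omega_v$ at unqueried prefixes remain independent and uniform.

Under $\mathbb P^*$ we draw a model and then draw $X\sim\pi$. We write $X_t$ for the prefix of $X$ of length $t$.

## 3 Characterising the Cost of Power Sampling

Define the *surprise* of a prefix and the *total surprise* by

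$$
\rho(u)=\frac1{\bar F_u(m(u))},\qquad S=\sum_{t=0}^{T-1}\rho(X_t).
$$

A scaling factor determined by the state has surprise $1$. One that is as large as only one in a thousand forecast draws has surprise $1000$. For $\epsilon\in(0,1)$, the winsorised mean of $S$ is

$$
\mathcal S(\epsilon)=\mathbb E^*\min\{S,N_\epsilon\},\qquad N_\epsilon=\min\{N:\mathbb P^*(S>N)\le\epsilon\}.
$$

Throughout, $C$ denotes an absolute constant.

**Theorem 3.1.** *For every branching ensemble and every $\epsilon\in(0,1/2)$,*

$$
\frac{\mathcal S(2\epsilon)}{2\ln\big(2\mathcal S(2\epsilon)/\epsilon\big)}\;\le\;Q^*(\epsilon)\;\le\;C\,\mathcal S(\epsilon/24)\,\log^3(L/\epsilon).
$$

*The upper bound is attained by Algorithm 1.*

*Proof sketch.* A newly queried prefix has surprise at least $r$ with probability at most $1/r$. Each query therefore collects only a logarithmic amount of truncated surprise on average, while the output must carry about $S$. Conversely, we turn the total surprise into an upper prediction band for the masses (Lemmas 3.3 and 3.4), and sample at a cost close to the width of that band (Theorem 3.5). The full proof is in Appendix A.3. ∎

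The cost is thus governed by how far the scaling factors along the sampled sequence exceed what their prefixes predict. The same tools compare lookahead directly with any competitor.

**Theorem 3.2.** *Suppose that some sampler has error at most $\epsilon\in(0,1/48)$ and cost $Q$ on a branching ensemble. Then Algorithm 1, with a suitable band, has error at most $48\epsilon$ and cost at most $CQ\log^2(L/\epsilon)$.*

The competitor may backtrack, restart, run MCMC, or choose each query by an optimal Bayesian calculation. The proof is also in Appendix A.3.

Both proofs use only Equation 1 and the fact that the mass of a complete sequence is a nonnegative function of its state. They therefore also cover reward-tilted and constrained targets that satisfy Equation 1 for some integer $L$.

### 3.1 Upper Bands for the Scaling Factors

A *band* assigns to each proper prefix a number $U(u)\in[0,1]$ that depends only on $\sigma_u$. A sequence is *covered* if $m(u)\le U(u)$ at all its proper prefixes. Set

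$$
\operatorname{miss}(U)=\mathbb P^*(X\text{ is not covered}),\qquad
\operatorname{width}(U)=\mathbb E\sum_{u\text{ proper}}\min\{1,U(u)/Z\}.
$$

If $U(u)=p(u)^\alpha\bar\zeta(u)$, the width is at most $\mathbb E^*\sum_{t<T}\bar\zeta(X_t)/\zeta(X_t)$, the total multiplicative slack of the band.

A sampler may decide how much attention to give $u$ by inspecting other branches, whereas a band may not. The first lemma shows that this restriction costs only constants.

**Lemma 3.3.** *For each proper $u$, let $c(u)\in[0,1]$ be $\mathcal O_u$-measurable. Let $A$ be the event that $\pi(X_t)>2c(X_t)$ for some $t<T$. Then there is a band with*

$$
\operatorname{miss}(U)\le2\,\mathbb P^*(A),\qquad \operatorname{width}(U)\le8\,\mathbb E\sum_uc(u).
$$

For Theorem 3.2, $c(u)$ is the probability that the competitor queries $u$. For Theorem 3.1, it comes from the next lemma.

**Lemma 3.4.** *For every $N\ge1$ there are $\mathcal O_u$-measurable $c(u)\in[0,1]$ such that the event $A$ above is contained in $\{S>N\}$ and*

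$$
\mathbb E\sum_uc(u)\le\big(3+\log_2(T+1)\big)\,\mathbb E^*\min\{S,N\}.
$$

The proofs are in Appendices A.1 and A.2.

### 3.2 Controlling the Lookahead Bias

The batched method of Ji et al. (2026) proposes blocks, scores them by short rollouts, and commits to one. We keep this pattern and change three ingredients.

**Candidates are beams.** A *beam* is a finite set of nodes, none of which is an ancestor of another. The mass of one prefix may be unpredictable. We keep enough prefixes that each has a band value small compared with the beam's mass, which then concentrates.

**Lookahead is measured in halvings.** One round deletes each member of the beam with probability $1/2$ and extends the survivors until they are small again. The results of $k$ rounds can be coupled as $2^k$ beams with disjoint subtrees. Their forecast errors are independent, so their average is of order $2^{-k/2}$. This replaces an assumption of correlation decay.

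**The ratio is sampled by rejection.** We accept a candidate with probability proportional to one capped random forecast at the end of its rollout. The accepted candidate is weighted by the *expectation* of that score. No ratio is estimated, so there is no ratio bias to correct.

### 3.3 Lookahead Power Sampling

Replace $U(u)$ by $\min_{v\preceq u}U(v)$. Since masses decrease along a sequence, this preserves the covered sequences and does not increase the width.

It is convenient to continue the tree below each complete sequence by an infinite binary tree of *copies*, each with half the mass of its parent. Complete sequences and copies are *terminal*. Their masses are known, and expanding them needs no query. For terminal $u$, set $U(u)=m(u)$ and let $F_u$ be the point mass at $m(u)$. For every node, put

$$
h(u)=\int\min\{z,U(u)\}\,F_u(dz).
$$

The functions $m$ and $h$ extend to beams by summation. We use two subroutines, with parameters $k$ and $n$ set below.

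* $\mathsf{Expand}(B,\tau)$: while some $u\in B$ has $U(u)>\tau$, replace it by its children.
* $\mathsf{Advance}(B,\tau)$: double $\tau$ if $h(B)\ge16n\tau$, and halve it otherwise. Then perform $k$ rounds. In each round, delete every member of $B$ independently with probability $1/2$, halve $\tau$, and set $B\leftarrow\mathsf{Expand}(B,\tau)$. Return $(B,\tau)$.

---

**Algorithm 1: Lookahead Power Sampling**

**Inputs:** a band $U$, a bound $W$ on its width, the forecasts $F_u$, and $\epsilon$. Set $k=\lceil2\log_2(L/\epsilon)\rceil+60$, $n=128k^2$ and $Q_{\max}=4\cdot10^5\,nW/\epsilon$.

1. Set $B\leftarrow\{\varnothing\}$ and $\tau\leftarrow1$.
2. While $h(B)<16n\tau$ and $\tau>2^{-L}/(64n)$, halve $\tau$ and set $B\leftarrow\mathsf{Expand}(B,\tau)$.
3. Perform $L$ stages. In each, set $\gamma\leftarrow16\cdot4^{-k}h(B)$ and repeat the following trial until one is accepted:
   * *Candidate:* $(B',\tau')\leftarrow\mathsf{Advance}(B,\tau)$.
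   * *Rollout:* $(D,\tau'')\leftarrow\mathsf{Advance}(B',\tau')$.
   * *Score:* draw $z_u\sim F_u$ independently for $u\in D$.
   * *Commit:* with probability $\min\{1,\sum_{u\in D}z_u/\gamma\}$, accept and set $(B,\tau)\leftarrow(B',\tau')$.
4. Draw a terminal member of $B$ in proportion to its mass, and return its sequence.

Abort and return a fixed sequence if $\gamma=0$, if a stage rejects $n$ trials, if line 4 finds no positive mass, or if the query count would exceed $Q_{\max}$.

---

The algorithm always uses $F_u$ as defined above, even if an earlier trial looked below $u$. Each committed beam lies below the previous one, so no commitment is undone unless the algorithm aborts.

**Theorem 3.5.** *On any branching ensemble, let $\epsilon\in(0,1/2)$, $\operatorname{miss}(U)\le\epsilon$ and $\operatorname{width}(U)\le W$. Then Algorithm 1 has error at most $12\epsilon$ and cost at most $CW\log^2(L/\epsilon)$.*

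The proof is in Appendix B. We have not optimised the constants.

## 4 Examples & Consequences

### 4.1 Building Intuition: Hidden vs. Visible Plans

Let the first token choose uniformly among many plans, each followed by $\ell$ forced tokens. Independently, with probability $q$, a plan is *confident* and continues deterministically. Otherwise it continues uniformly at random. If $q|\mathcal V|$ is large and the continuation is long, $\pi$ concentrates on confident plans.

Suppose that confidence is revealed only at the end of a plan. A confident plan then has surprise $1/q$ at each of its first $\ell+1$ nonempty prefixes, and $1$ afterwards. Theorem 3.1 gives cost about $T+\ell/q$. If the state after the first token reveals confidence, these surprises all become $1$ and the cost is about $T$. The distributions $p$ and $\pi$ are the same in both cases, so no divergence between them can determine the cost.

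**The branching assumption is needed.** Take $\alpha=2$, binary tokens, a fair first token, and a uniform secret $s$ of length $T/4$. After token $0$, the model spells out $s$ and then continues uniformly. After token $1$, it continues uniformly, except that it becomes deterministic after $1s$. Then $\pi$ concentrates below $1s$. Judged from its own path, this prefix has surprise $2^{T/4}$. Yet $2T$ queries suffice, because one branch reveals where to look in the other.

### 4.2 Tractability and Near-Linear Cost

**Corollary 4.1.** *Consider branching ensembles indexed by $T$, with $L$ polynomial in $T$. Then $Q^*(\epsilon)$ is bounded by a polynomial in $T$ and $1/\epsilon$ if and only if the $(1-\epsilon)$-quantile of $\max_{t<T}\rho(X_t)$ under $\mathbb P^*$ is bounded by such a polynomial.*

*Proof.* Combine Theorem 3.1 with $\max_t\rho(X_t)\le S\le T\max_t\rho(X_t)$ and $\epsilon N_\epsilon\le\mathcal S(\epsilon)\le N_\epsilon$. ∎

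**Corollary 4.2.** *On a branching ensemble, let $\hat\zeta(u)>0$ depend only on $\sigma_u$. Suppose that, for some $r\in[1,\infty]$ and all $t<T$,*

$$
\mathbb E^*\frac{\hat\zeta(X_t)}{\zeta(X_t)}\le\kappa,\qquad
\Big\|\frac{\zeta(X_t)}{\hat\zeta(X_t)}\Big\|_{L^r(\mathbb P^*)}\le\kappa .
$$

*Then for $\epsilon\in(0,1/2)$, Algorithm 1 achieves error $\epsilon$ at cost at most $C\kappa^2\,T\,(T/\epsilon)^{1/r}\log^2(L/\epsilon)$.*

*Proof.* Take $U(u)=\min\{1,\kappa(12T/\epsilon)^{1/r}p(u)^\alpha\hat\zeta(u)\}$. Markov's inequality and a union bound give $\operatorname{miss}(U)\le\epsilon/12$. The width is at most $\kappa^2T(12T/\epsilon)^{1/r}$. Apply Theorem 3.5. ∎

For constant-factor estimates the cost is $O(T\log^2(L/\epsilon))$, against at least $T^2$ in the guarantees of Rohatgi et al. (2025) and Golowich et al. (2026). Their guarantees hold for each fixed model and need only a point estimate. Ours uses the branching assumption and the forecasts.

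## 5 Related Works

**Power Sampling.** Karan & Du (2025) introduced the MCMC approach. The scaling factor, the candidate–rollout–commit pattern and the focus on ratio bias come from Ji et al. (2026). Azizi et al. (2026) use sequential Monte Carlo (SMC), and Nguyen et al. (2026) guide particles by rollouts or a learned value head. Talwar et al. (2026) report that practical samplers can be far from the power distribution at realistic budgets.

**Value-Guided Sampling.** Rohatgi et al. (2025) adapt the walk of Sinclair & Jerrum (1989) to imperfect value functions. Zhu & Lu (2026) and Golowich et al. (2026) analyse SMC and prove worst-case lower bounds. The latter show that myopic particle filters need $\Omega(\log T/\log\log T)$ particles, and leave open the gap to their polynomial upper bound. Corollary 4.2 gives polylogarithmic overhead per token with lookahead on branching ensembles. It does not settle their worst-case question.

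**Random Trees.** Search in random trees goes back at least to Karp & Pearl (1983). Ho & Maillard (2022) and Lee & Wu (2024) are the closest sampling results. The former treat branching random walks in specific relative entropy and prove hardness at low temperature. The latter use logarithmic lookahead to sample the continuous random energy model in total variation, in polynomial time at high temperature. Both allow queries that skip ancestors, which we do not. Grosse et al. (2024) use priors on next-token distributions to guide likelihood maximisation. Our lower bound extends the count of rare good vertices that Pemantle (2009) gives for searches that do not skip ancestors.

**Techniques.** Thinning and regrowing a population is classical (Kahn & Harris, 1951; Aldous & Vazirani, 1994), as are lookahead in SMC (Lin et al., 2013) and sampling guided by upper bounds (Maddison et al., 2014). Scoring by a random forecast resembles Thompson (1933). The protected ray in Appendix B is a spine construction in the sense of Lyons et al. (1995), also used in conditional SMC (Andrieu et al., 2010). To our knowledge, the two-sided formula, Lemmas 3.3 and 3.4, and Theorems 3.2 and 3.5 are new.

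## 6 Conclusions and Future Work

On a branching ensemble of known law, the cost of power sampling is the winsorised total surprise of the scaling factors, up to logarithmic factors and a constant factor in the error. Within the same factors, MCMC has no advantage over lookahead.

Three questions remain. We count forward passes, and do not know whether near-optimal work is compatible with parallel latency near $T$. We assume exact forecasts, and a guarantee for learned ones is needed. Finally, we have run no experiments, and it is an empirical question how well branching ensembles describe uncertainty about a trained model.

## Impact Statement

This work is theoretical. Its guarantees concern fidelity to the power distribution and say nothing about the correctness or safety of the sampled text.

## A Theoretical Results

### A.1 Proof of Lemma 3.3

For $z>0$, define

$$
f_u(z)=\mathbb E\Big[\frac z{Z_{-u}+z}\,\Big|\,\sigma_u\Big],\qquad \bar c(u)=\mathbb E[c(u)\mid\sigma_u].
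$$

The function $f_u$ is continuous and nondecreasing. Set

$$
U(u)=\sup\{z\in(0,1]:f_u(z)\le4\bar c(u)\},\qquad\sup\emptyset=0 .
$$

**Width.** If $U(u)>0$, then $f_u(U(u))\le4\bar c(u)$. Since $Z\ge Z_{-u}$, we have $\min\{1,z/Z\}\le2z/(Z_{-u}+z)$ for all $z>0$. Hence $\mathbb E\min\{1,U(u)/Z\}\le8\,\mathbb Ec(u)$. Sum over $u$.

**Coverage.** Let $\mathcal G_t$ be generated by $X$, $\sigma_{X_t}$ and $(\omega_v)_{v\succeq X_t}$. These $\sigma$-fields decrease with $t$.

Condition on $\mathcal G_t$, and write $u=X_t$ and $z=m(u)\in(0,1]$. The law $\mathbb P^*$ weights a model and a sequence $x$ by $m(x)/(Z_{-u}+z)$, and $m(x)$ is now fixed. So the conditional law of the outside variables is their prior law given $\sigma_u$, reweighted in proportion to $\pi(u)=z/(Z_{-u}+z)$. The normalising constant is $f_u(z)$. Therefore

$$
\mathbb P^*\big(\pi(u)\le2c(u)\mid\mathcal G_t\big)\le\frac{2\bar c(u)}{f_u(z)}.
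$$

If $z>U(u)$, the right side is less than $1/2$, and so $\mathbb P^*(A\mid\mathcal G_t)>1/2$. Doob's maximal inequality, applied in reverse time, shows that this happens for some $t$ with probability at most $2\,\mathbb P^*(A)$. ∎

### A.2 Proof of Lemma 3.4

For $a>0$, define

$$
q_a(v)=\mathbb P(\pi(v)\ge a\mid\mathcal O_v)=F_v\Big(\Big\{z>0:\frac z{Z_{-v}+z}\ge a\Big\}\Big).
$$

The fraction is nondecreasing in $z$, so for $z>0$,

$$
\frac z{Z_{-v}+z}\ge a\quad\Longrightarrow\quad q_a(v)\ge\bar F_v(z). \tag{2}
$$

Fix $\theta\in[0,1)$ and the grid $\Gamma=\{2^{\theta+j}:j\in\mathbb Z\}$. Let $a(u)$ be the largest $a\in\Gamma$ such that

$$
\sum_{v\preceq u}\frac1{q_a(v)}\le N, \tag{3}
$$

and put $a(u)=0$ if there is none. No $a>1$ qualifies. Call $u$ *live* if

$$
\sum_{v\prec u}\frac1{\bar F_v(m(v)-m(u))}\le N. \tag{4}
$$

Set $c(u)=a(u)\mathbf 1\{u\text{ is live}\}$. This is $\mathcal O_u$-measurable, because $\mathcal O_v\subseteq\mathcal O_u$ and $m(v)-m(u)=Z_{-u}-Z_{-v}$ for $v\preceq u$.

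**Coverage.** Suppose $S\le N$, and let $u=X_t$ with $t<T$. Each term of Equation 4 is at most $\rho(v)$, so $u$ is live. Let $a$ be the largest grid point not exceeding $\pi(u)$. Equation 2 with $z=m(v)$ gives $1/q_a(v)\le\rho(v)$ for all $v\preceq u$. Thus $c(u)\ge a>\pi(u)/2$, and $A$ does not occur.

**Cost.** Define

$$
\Pi(v)=\frac{c(v)}{\pi(v)\,q_{a(v)}(v)}\quad\text{if }\pi(v)\ge c(v)>0,\qquad\Pi(v)=0\quad\text{otherwise}.
$$

Then $\mathbb E[\pi(v)\Pi(v)\mid\mathcal O_v]=c(v)$, so

$$
\mathbb E\sum_vc(v)=\mathbb E^*\sum_{t<T}\Pi(X_t). \tag{5}
$$

When $\Pi(v)>0$, Equation 2 gives $\Pi(v)\le1/q_{a(v)}(v)\le\rho(v)$. Hence the sum on the right is at most $S$.

We now bound the same sum in terms of $N$. Fix the model and $X$. Let $u$ be the deepest live proper prefix of $X$, which exists because the root is live, and let $b=\pi(u)>0$. Neither $u$ nor $b$ depends on $\theta$. Only prefixes $v\preceq u$ contribute. For each $a\in\Gamma$, applying Equation 3 at the deepest such prefix with $a(v)=a$ gives

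$$
\sum_{v\preceq u:\ a(v)=a}\frac1{q_a(v)}\le N. \tag{6}
$$

Each contributing prefix belongs to at least one of three groups.

1. *Those with $a(v)\le b$.* Since $\pi(v)\ge b$, Equation 6 bounds their total by $N\sum_{a\in\Gamma,\,a\le b}a/b\le2N$.
2. *Those with $a(v)\le\pi(v)-b$.* Here $v\prec u$, and $z=m(v)-m(u)$ satisfies $z/(Z_{-v}+z)\ge z/Z\ge a(v)$. Equations 2 and 4 bound their total by $N$.
3. *Those with $a(v)\in\Lambda$*, where $\Lambda=(b,\infty)\cap\bigcup_{v\preceq u}(\pi(v)-b,\pi(v)]$. Equation 6 bounds their total by $N|\Gamma\cap\Lambda|$.

The set $\Lambda$ does not depend on $\theta$, lies above $b$, and has Lebesgue measure at most $Tb$. For uniform $\theta$,

$$
\mathbb E_\theta|\Gamma\cap\Lambda|=\int_\Lambda\frac{da}{a\ln2}\le\log_2(T+1).
$$

Combining the two bounds,

$$
\mathbb E_\theta\sum_{t<T}\Pi(X_t)\le\big(3+\log_2(T+1)\big)\min\{S,N\}.
$$

By Equation 5, some fixed $\theta$ satisfies the claim. ∎

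### A.3 Proofs of Theorems 3.1 and 3.2

**Lower bound in Theorem 3.1.** By (F1), $\mathbb P(\rho(u)\ge r\mid\mathcal O_u)\le1/r$. Hence $\mathbb E[\min\{\rho(u),N\}\mid\mathcal O_u]\le1+\ln N$ for $N\ge1$. For a sampler of cost $Q$, (F2) gives

$$
\mathbb E\sum_{u\text{ queried}}\min\{\rho(u),N\}\le Q(1+\ln N).
$$

The sum is at least the total surprise of the output, truncated at $N$. That quantity lies in $[0,N]$, so an error of at most $\epsilon$ implies

$$
Q(1+\ln N)\ge\mathbb E^*\min\{S,N\}-\epsilon N.
$$

Take $N=N_{2\epsilon}$. Then $\mathbb P^*(S\ge N)\ge2\epsilon$, so $N\le\mathcal S(2\epsilon)/(2\epsilon)$. The right side is therefore at least $\mathcal S(2\epsilon)/2$, and $1+\ln N\le\ln(2\mathcal S(2\epsilon)/\epsilon)$.

**Upper bound in Theorem 3.1.** Apply Lemma 3.4 with $N=N_{\epsilon/24}$, and then Lemma 3.3. The resulting band has miss probability at most $\epsilon/12$ and width at most $8(3+\log_2(T+1))\mathcal S(\epsilon/24)$. Apply Theorem 3.5 and use $T\le L$. ∎

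**Theorem 3.2.** Let $c(u)$ be the probability, given the model, that the competitor queries $u$. By (F2) it is $\mathcal O_u$-measurable, and $\hat\pi(u)\le c(u)$.

Fix the model and regard $A$ as a set of sequences. Summing over the minimal prefixes with $\pi(u)>2c(u)$ gives $\hat\pi(A)\le\pi(A)/2$. Thus $\pi(A)\le2\,\mathrm{TV}(\hat\pi,\pi)$, and $\mathbb P^*(A)\le2\epsilon$. Lemma 3.3 gives a band with miss probability at most $4\epsilon$ and width at most $8Q$. Apply Theorem 3.5. ∎

## B Analysis of the Lookahead Sampler

This appendix proves Theorem 3.5. We ignore the cap $Q_{\max}$ until the last step. Put $\delta=2^{16-k/2}$. The choices of $k$ and $n$ give

$$
L\delta\le2^{-14}\epsilon,\qquad
\max\big\{64e^{-k},\ e^{-n/64},\ 3(L+n)e^{-n/6},\ 2^{2-k}\big\}\le\delta .
$$

### B.1 The Ideal Chain

A *ray* is an infinite path from the root in the tree with copies. The masses define a measure on rays, and a ray is covered if its complete sequence is. Let $g(u)$ be the mass of covered rays through $u$, and let $\bar m(u)=\min\{m(u),U(u)\}$. Extend both to beams by summation. Then $g\le\bar m\le m$, and expansion preserves $g(B)$ and $m(B)$.

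Let $s_0=(B_0,\tau_0)$ be the pair produced by line 2. Every ray meets $B_0$. Given the model, let $\mathsf P$ be the transition kernel of $\mathsf{Advance}$. We consider two chains $s_i=(B_i,\tau_i)$ started at $s_0$.

* The *plain chain*, with law $\mathbb P$, follows $\mathsf P$. Let $\mathcal H_i$ be its transcript up to $s_i$. It has queried nothing in or below $B_i$.
* The *ideal chain*, with law $\mathbb P^*$, first draws a ray $\xi\sim\pi$, whose complete sequence is $X$. It then runs $\mathsf{Advance}$ with $\xi$ *protected*, meaning that the node on $\xi$ is never deleted. Let $\mathcal F_i$ be generated by the model and $s_0,\dots,s_i$.

In both chains $U\le\tau_i$ on $B_i$, and $\tau_{i+1}\le2^{1-k}\tau_i$. A fixed ray survives $i$ plain steps with probability $2^{-ik}$, and protecting it amounts to conditioning on its survival. Consequently,

$$
\frac{d\mathbb P^*}{d\mathbb P}\Big|_{\mathcal F_i}=2^{ik}\frac{m(B_i)}Z,\qquad
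\mathsf P^*(s,s')=\mathsf P(s,s')\,\frac{2^km(B')}{m(B)}, \tag{7}
$$

where $\mathsf P^*$ is the kernel of the ideal chain given the model. Given $\mathcal F_i$, the ray $\xi$ has law $\pi$ conditioned to meet $B_i$.

### B.2 Concentration

**Lemma B.1.** *Fix the model and a pair $(B,\tau)$ with $U\le\tau$ on $B$ and $g(B)\ge n\tau$. Run $\mathsf{Advance}$, with or without one protected ray. The resulting beam satisfies $2^kg(B')/g(B)\in[1/2,2]$ except with probability at most $2e^{-k}$.*

*Proof.* Let $B^{(j)}$ be the beam after $j$ rounds, and let $M_j=2^jg(B^{(j)})/g(B)$. Every $u\in B^{(j-1)}$ has $g(u)\le U(u)\le2^{2-j}\tau$. Thus

$$
M_j-M_{j-1}=\sum_{u\in B^{(j-1)}}\pm a_u,\qquad a_u=\frac{2^{j-1}g(u)}{g(B)}\le\frac2n,\qquad\sum_ua_u=M_{j-1}.
$$

The signs are independent and fair, except that of the protected node. The protected terms total at most $2k/n\le1/4$.

Stop when $M_j$ first leaves $[1/2,2]$. In every round performed, $\sum_ua_u^2\le4/n$. So the stopped sum of the fair terms is sub-Gaussian with variance proxy $4k/n$. An exit requires this sum to exceed $1/4$ in absolute value, which has probability at most $2e^{-n/(128k)}=2e^{-k}$. ∎

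Call $(B,\tau)$ *misjudged* if $\max\{\bar m(B),h(B)/2\}\ge n\tau$ and $h(B)\notin[\bar m(B)/2,\,2\bar m(B)]$.

**Lemma B.2.** *Suppose a query procedure with transcript $\mathcal H$ produces $(B,\tau)$ with $U\le\tau$ on $B$, and has queried nothing in or below $B$. Put $\eta=\min\{1,h(B)/(n\tau)\}$. Then*

$$
\mathbb P(\text{misjudged}\mid\mathcal H)\le3e^{-n/6}\eta,\qquad
\mathbb E\big[\min\{1,\bar m(B)/(n\tau)\}\mid\mathcal H\big]\ge\eta/3 .
$$

*Proof.* Condition on $\mathcal H$. By (F2), $y=\bar m(B)/\tau$ is a sum of independent variables $y_u\in[0,1]$, and its mean is $\mu=h(B)/\tau$.

Misjudgement with $y<\mu/2$ requires $\mu\ge2n$. Then $\eta=1$, and the Chernoff bound gives probability at most $e^{-\mu/8}\le e^{-n/4}$.

Misjudgement with $y>2\mu$ requires $y\ge b:=\max\{n,2\mu\}$. Put $r=2\mu/b\le\min\{1,2\eta\}$. The Chernoff bound gives

$$
\mathbb P(y\ge b)\le\big(re^{1-r/2}/2\big)^b\le r(\sqrt e/2)^b\le2\eta e^{-n/6},
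$$

where the middle step uses that $r^{b-1}e^{-rb/2}$ increases on $[0,1]$.

Finally, independence and Jensen's inequality give

$$
\mathbb E\min\{1,y/n\}\ge\sum_u\mathbb E\frac{y_u}{n+1+(y-y_u)}\ge\frac\mu{n+1+\mu}\ge\frac\eta3 .\qquad∎
$$

For $i\ge1$, put $\gamma_i=16\cdot4^{-k}h(B_{i-1})$. Let $D$ result from a fresh plain $\mathsf{Advance}$ from $s_i$, and let $z(D)$ be the sum of independent forecast draws over $D$. With the model and $s_0,\dots,s_i$ fixed, define

$$
\hat v_i=\mathbb E\min\{1,z(D)/\gamma_i\},\qquad v_i=\mathbb E\min\{1,m(D)/\gamma_i\},
$$

and set both to zero if $\gamma_i=0$. Thus $\hat v_i$ is the probability that the algorithm accepts the candidate $s_i$, and $v_i$ is what that probability would be with true masses. Define

$$
Y_i=\big(\mathbf 1\{s_i\text{ misjudged}\}+|\hat v_i-v_i|\big)\,\mathbf 1\{\bar m(B_i)\ge n\tau_i,\ m(B_i)\le2^{14}n\tau_i\}.
$$

**Lemma B.3.** *For every $i\ge1$, $\mathbb E^*Y_i\le\delta$.*

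*Proof.* We first work under the plain law, given $\mathcal H_i$. Run a version of $\mathsf{Advance}$ from $s_i$ in which each round splits every current beam in two by fair coins and continues with both parts. It produces beams $D_1,\dots,D_{2^k}$ with disjoint subtrees. Given the model, each has the law of $D$.

Given the transcript of this procedure, (F2) shows that the masses $m(D_j)$ are independent and that each has the law of $z(D_j)$. Write $\mathbb E_z$ for expectation over the forecast draws. Then

$$
\Delta=2^{-k}\sum_j\Big(\mathbb E_z\min\{1,z(D_j)/\gamma_i\}-\min\{1,m(D_j)/\gamma_i\}\Big)
$$

satisfies $\mathbb E[\Delta^2\mid\mathcal H_i]\le2^{-k}/4$. Averaging $\Delta$ over the splitting coins gives $\hat v_i-v_i$. By Jensen's inequality,

$$
\mathbb E\big[|\hat v_i-v_i|\mid\mathcal H_i\big]\le\tfrac12\,2^{-k/2},
$$

which also holds trivially if $\gamma_i=0$.

Let $\eta$ be as in Lemma B.2 for $s_i$. If $\eta<1/2$, then $\bar m(B_i)\ge n\tau_i$ forces misjudgement, so $Y_i\le2\cdot\mathbf 1\{s_i\text{ misjudged}\}$. If $\eta\ge1/2$, we use the last display. In both cases Lemma B.2 gives

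$$
\mathbb E[Y_i\mid\mathcal H_i]\le\big(6e^{-n/6}+2^{-k/2}\big)\eta\le\tfrac43\,2^{-k/2}\eta. \tag{8}
$$

We now pass to the ideal law. Let $Z'=Z-m(B_i)$ be the mass of the deleted nodes. Given $\mathcal H_i$, it is independent of $(Y_i,m(B_i))$, because the two depend on disjoint unqueried subtrees. Put $f(z)=\mathbb E[z/(Z'+z)\mid\mathcal H_i]$ for $z>0$, and $f(0)=0$. This function is concave and nondecreasing. Hence Equation 8 and Lemma B.2 give

$$
\mathbb E[Y_if(m(B_i))\mid\mathcal H_i]\le2^{14}f(n\tau_i)\cdot\tfrac43\,2^{-k/2}\eta,\qquad
\mathbb E[f(m(B_i))\mid\mathcal H_i]\ge f(n\tau_i)\,\eta/3 .
$$

By Equation 7,

$$
\mathbb E^*Y_i=2^{ik}\,\mathbb E[Y_if(m(B_i))]\le\delta\,2^{ik}\,\mathbb Ef(m(B_i))=\delta .\qquad∎
$$

### B.3 Stability of the Beam

Write $G_i=g(B_i)/\tau_i$. Call $s_i$ *sound* if:

* **(a)** $m(B_i)\le2g(B_i)$;
* **(b)** $G_0\in[n,128n]$ when $i=0$, and $2^kg(B_i)/g(B_{i-1})\in[1/2,2]$ when $i\ge1$;
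* **(c)** $h(B_i)\in[\bar m(B_i)/2,\,2\bar m(B_i)]$.

Let $R_i$ be the event that $s_0,\dots,s_i$ are all sound. A sound pair satisfies

$$
g(B_i)/2\le h(B_i)\le2m(B_i)\le4g(B_i). \tag{9}
$$

**Lemma B.4.** *If $R_i$ holds and $s_{i+1}$ satisfies (b), then $G_{i+1}\in[n,128n]$. Moreover, $\mathbb P^*(R_{L+1}^c)\le2\epsilon+5L\delta$.*

*Proof.* By induction, $G_i\in[n,128n]$. If $\mathsf{Advance}$ first doubles $\tau$, then Equation 9 gives $G_i\ge4n$, and $G_{i+1}\in[G_i/4,G_i]$. Otherwise $G_i<32n$ and $G_{i+1}\in[G_i,4G_i]$. This proves the first claim.

The process $1-g(B_i)/m(B_i)=\mathbb P^*(X\text{ is not covered}\mid\mathcal F_i)$ is a martingale with mean at most $\epsilon$. By Doob's inequality, (a) fails at some index with probability at most $2\epsilon$.

Lines 1–2 visit at most $L+n$ pairs, all determined by the model. By Lemma B.2, none is misjudged, except with probability at most $\delta$. Suppose this holds, together with (a) at index $0$. All the visited beams have the same covered mass $g\ge Z/2$.

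* If the loop stops because $h(B_0)\ge16n\tau_0$, then $\bar m(B_0)\ge8n\tau_0$, so $g\ge4n\tau_0$.
* If it stops because $\tau_0\le2^{-L}/(64n)$, then Equation 1 gives $g\ge32n\tau_0$.

In either case $G_0\ge n$, and (c) holds because $s_0$ is not misjudged. The loop runs at least once, and its preceding pair had threshold $2\tau_0$ and $h<32n\tau_0$. That pair is not misjudged, so $g<64n\tau_0$. Thus $s_0$ is sound.

For $i\ge1$, on $R_{i-1}$, condition (b) fails with probability at most $\delta$ by Lemma B.1. If (a) and (b) hold but (c) fails, the first claim gives $\bar m(B_i)\ge n\tau_i$ and $m(B_i)\le256n\tau_i$, so $Y_i\ge1$. This has probability at most $\delta$ by Lemma B.3. The total is at most $2\epsilon+\delta+2(L+1)\delta\le2\epsilon+5L\delta$. ∎

### B.4 Bias of One Stage

Fix the model and a history in $R_i$, with $i<L$. Write $s=s_i=(B,\tau)$ and $\gamma=\gamma_{i+1}>0$. Regard $\hat v_{i+1}$ and $v_{i+1}$ as functions $\hat v,v$ of the candidate $s'=(B',\tau')$. Define

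$$
\lambda=\frac{16h(B)}{m(B)}\le32,\qquad\nu(s')=\mathsf P(s,s')\,\lambda\hat v(s'),\qquad d_i=\|\nu-\mathsf P^*(s,\cdot)\|_1 .
$$

A trial from $s$ is accepted with probability $\|\nu\|_1/\lambda\ge(1-d_i)/32$. When $d_i<1$, the accepted candidate has law $\nu/\|\nu\|_1$, which is within total variation $d_i$ of $\mathsf P^*(s,\cdot)$.

**Lemma B.5.** $\sum_{i<L}\mathbb E^*[d_i\mathbf 1_{R_i}]\le4\epsilon+139L\delta$.

*Proof.* Put $r(s')=2^km(B')/m(B)$, so that $\mathsf P^*=r\mathsf P$. If $s'$ satisfies (b), Equation 9 gives $16h(B)\le128\cdot2^kg(B')$, that is,

$$
\lambda\le128\,r(s')\,g(B')/m(B'). \tag{10}
$$

We divide the candidates into three classes.

1. *Condition (b) fails.* Then $s'$ is unsound and $|\nu-\mathsf P^*|\le\mathsf P^*+32\mathsf P$. By Lemma B.1, the terms $32\mathsf P$ sum to at most $\delta$.

2. *Condition (b) holds and $m(B')>128g(B')$.* Then $s'$ is unsound. Equation 10 gives $\nu\le\mathsf P^*$, so $|\nu-\mathsf P^*|\le\mathsf P^*$.

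3. *Condition (b) holds and $m(B')\le128g(B')$.* Lemma B.4 gives $\bar m(B')\ge n\tau'$ and $m(B')\le2^{14}n\tau'$. With Equation 10, this yields $\lambda|\hat v-v|\le128\,rY_{i+1}$. By Equation 7,

   $$
   r-\lambda v=r\,\mathbb E^*\big[(1-\gamma/m(B_{i+2}))_+\mid\mathcal F_{i+1}\big].
   $$

   On $R_{i+2}$ we have $m(B_{i+2})\le2g(B_{i+2})\le8\cdot4^{-k}g(B)\le\gamma$. So the last expectation is at most $\mathbb P^*(R_{i+2}^c\mid\mathcal F_{i+1})$.

Adding the three classes, on $R_i$,

$$
d_i\le\mathbb P^*(R_{i+2}^c\mid\mathcal F_i)+\delta+128\,\mathbb E^*[Y_{i+1}\mid\mathcal F_i].
$$

Each outcome lies in $R_i\setminus R_{i+2}$ for at most two indices. Summing and using Lemma B.3 gives at most $2\,\mathbb P^*(R_{L+1}^c)+129L\delta$. Now apply Lemma B.4. ∎

### B.5 Proof of Theorem 3.5

**Coupling.** Run the algorithm and the ideal chain on the same model, and number the stages $0,\dots,L-1$. Call stage $i$ *clean* if all earlier stages were clean, the two processes agree up to $s_i$, the event $R_i$ holds, and $d_i\le1/2$.

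In a clean stage, each trial is accepted with probability at least $1/64$. We can therefore couple the outcome of the stage with $s_{i+1}$ so that they differ with probability at most $d_i+e^{-n/64}\le d_i+\delta$. After a disagreement or an unclean stage, let the processes continue independently.

Let $\mathcal E$ be the event that all stages are clean and the final pairs agree. Since $1<2d_i$ whenever $d_i>1/2$, Lemmas B.4 and B.5 give

$$
\Pr(\mathcal E^c)\le\mathbb P^*(R_{L+1}^c)+\sum_{i<L}\mathbb E^*[(2d_i+\delta)\mathbf 1_{R_i}]\le10\epsilon+284L\delta\le10.1\,\epsilon. \tag{11}
$$

**Output.** Given $\mathcal F_L$, the ray $\xi$ picks a member of $B_L$ in proportion to its mass. So line 4 can be coupled to return $X$ unless that member is a proper prefix. In that case either $X$ is not covered, or $m(X)\le\tau_L\le2^{-(k-1)L}$. By Equation 1, these events have total probability at most

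$$
\epsilon+2^{L}\,2^{-(k-1)L}\le\epsilon+\delta. \tag{12}
$$

**Queries.** Let $K$ count the queries in line 2 and in the clean stages, with $K=0$ if $R_0$ fails. On $R_0$ we have $Z/(256n)\le\tau_0\le Z$. Line 2 queries only prefixes with $U(u)>\tau_0$, so it contributes at most $256nW$ to $\mathbb EK$.

Consider a trial in a clean stage $i$, and a proper prefix $u$ in or below $B_i$. Since the band is monotone, $U(u)\le\tau_i$. After $j$ of the trial's $2k$ rounds, the threshold is at least $2^{-j-2}\tau_i$. Hence $u$ can be expanded only on the event

$$
I_i(u)=\{u\text{ lies in or below }B_i,\ \ U(u)\le\tau_i<4^{k+1}U(u)\}.
$$

Let $j$ be the least positive integer with $U(u)>2^{-j-2}\tau_i$. For $u$ to be expanded, its line must survive the first $j$ deletions. This has probability

$$
2^{-j}<\frac{4U(u)}{\tau_i}\le\frac{1024\,n\,U(u)}{m(B_i)},
$$

where we used $m(B_i)\le256n\tau_i$. By Wald's identity, the expected cost of a clean stage is at most $64$ times that of one trial.

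Now fix the model and any ray through $u$. Let $\mathbb P^u$ be the law of the chain with that ray protected. On $I_i(u)$ the ray has survived $i$ steps, so Equation 7 gives

$$
\mathbb E^*\Big[\frac{\mathbf 1_{I_i(u)}}{m(B_i)}\,\Big|\,\text{model}\Big]\le\frac{2^{ik}}Z\,\mathbb P\big(I_i(u)\mid\text{model}\big)=\frac1Z\,\mathbb P^u\big(I_i(u)\big).
$$

Since $\tau_{i+1}\le2^{1-k}\tau_i$ and $k\ge5$, at most three of the events $I_i(u)$ occur in any run. Also, on $R_0$, every contributing $u$ has $U(u)\le\tau_0\le Z$, so that $U(u)/Z=\min\{1,U(u)/Z\}$. Summing over $i$ and $u$,

$$
\mathbb EK\le(256+3\cdot64\cdot1024)\,nW\le2\cdot10^5\,nW. \tag{13}
$$

**The cap.** On $\mathcal E$, the variable $K$ counts all queries in lines 2–3. By Equation 13 and Markov's inequality, $K>Q_{\max}$ with probability at most $\epsilon/2$. With Equations 11 and 12, the capped algorithm's output differs from $X$ with probability at most

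$$
10.1\,\epsilon+\epsilon+\delta+\epsilon/2\le12\epsilon .
$$

The coupling uses a common model, so this bounds $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)$.

An abort needs at most $T$ further queries. The cost is therefore at most

$$
\mathbb EK+\Pr(\mathcal E^c)\,Q_{\max}+T=O(nW+T).
$$

Finally, $\min\{1,U(u)/Z\}\ge\pi(u)\mathbf 1\{m(u)\le U(u)\}$, so $W\ge(1-\epsilon)T$. Since $n=O(\log^2(L/\epsilon))$, the theorem follows. ∎
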